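# The exact computational cost of local privacy in degree-heterogeneous higher-order networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Nandy conjectured that private estimation in the hypergraph $\beta$-model has a statistical–computational gap in the regime where the maximum likelihood estimator need not exist. We establish such a gap when each hyperedge is privatized locally, and we determine its exponent. Consider $r$-uniform hypergraphs on $n$ vertices with unrestricted parameters, and put $\varrho=1/(\varepsilon^2n^{r-1})$. The minimax mean squared error for the hyperedge probabilities is $\varrho$, up to a logarithm. We construct a polynomial-time estimator, based on one round of randomized response, whose error is at most $n^{\delta}\varrho^{r/(2r-2)}$ for any fixed $\delta>0$. Under the planted dense subhypergraph conjecture, no polynomial-time local protocol improves this exponent, even with full interaction. For constant $\varepsilon$, the hypergraph planted clique conjecture suffices. Thus graphs have no polynomial gap, while every order $r\ge3$ conditionally has one. The gap disappears if the parameters are bounded or if privacy is not required.

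## 1. Introduction

A single group interaction, such as a meeting or a joint transaction, can be sensitive. If nobody is trusted to collect such interactions, each must be randomized at its source. The resulting loss of information has been studied at length. Randomization can also make the remaining information hard to extract, and much less is known about that cost.

The question is most relevant for strongly heterogeneous networks, in which some interactions are nearly certain and others nearly impossible. In such networks the maximum likelihood estimator (MLE) often fails to exist. Mandal and Nandy (2026) analyze private estimation in the hypergraph $\beta$-model with bounded parameters, assuming that a bounded maximizer exists. In their Section 3, and again in their discussion, they conjecture that beyond this regime polynomial-time estimators fall short of the information-theoretic limit in higher-order networks. This paper gives a precise form of the conjecture and finds the size of the gap.

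### 1.1 Statistical model and problem formulation

Fix $r\ge2$. Let $\mathcal E$ be the family of $r$-subsets of $[n]$, and let $m=|\mathcal E|$. In the hypergraph $\beta$-model (Stasi et al., 2014), the hyperedge indicators $A_e$ are independent, with
$$
\mathbb P[A_e=1]=p_e=\sigma(u^*_e),\qquad u^*_e=\sum_{i\in e}\beta_i,\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$
We place no restriction on $\beta\in\mathbb R^n$. Then $\beta$ itself cannot be estimated uniformly, so the target is the vector $p$ used for link prediction. The risk of an estimator is
$$
\mathcal R(\hat p)=\sup_{\beta\in\mathbb R^n}\mathbb E\Big[\frac1m\|\hat p-p\|_2^2\Big].
$$
For bounded parameters this loss is equivalent to the loss $n^{-1}\|\hat\beta-\beta\|_2^2$ of Mandal and Nandy, by (A.1) below. We address two questions.

1. What is the smallest risk compatible with local privacy?
2. What is the smallest such risk attainable in polynomial time?

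### 1.2 Privacy Framework

We use record-level local privacy (Duchi et al., 2018), with each $A_e$ as a record, and we allow arbitrary interaction.

**Definition 1.1 (Local protocol).** A protocol has finitely many rounds. In each, the analyst uses past replies and its own randomness to choose $e\in\mathcal E$ and two probability tables $\mathsf M_0,\mathsf M_1$ on a finite alphabet. It receives a draw from $\mathsf M_{A_e}$. Let $W_{e,b}$ be the product, over the rounds addressed to $e$, of the probabilities that $\mathsf M_b$ assigns to the replies. The protocol is *$\varepsilon$-local* if
$$e^{-\varepsilon}W_{e,0}\le W_{e,1}\le e^{\varepsilon}W_{e,0}$$
for every $e$ and every partial transcript. It is *polynomial-time* if the analyst writes the tables and computes $\hat p$ in time polynomial in $n$.

The basic example is randomized response, which flips each $A_e$ with probability $1/(1+e^\varepsilon)$. Chang et al. (2024) use this release for the graph $\beta$-model. It differs from the noisy degree release of Mandal and Nandy, and Remark 2.5 compares the two.

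Throughout, $n^{-(r-1)/2}\le\varepsilon\le1/4$ and
$$\varrho=\frac1{\varepsilon^2n^{r-1}}\le1 .$$

### 1.3 Major Contributions

1. **An efficient estimator for all parameters.** Our main result, Theorem 4.1, attains risk $n^\delta\varrho^{r/(2r-2)}$ in polynomial time. It is unconditional, and it requires no bound on $\beta$, no margin, and no existence of an MLE.

2. **A matching computational lower bound.** The minimax risk is $\varrho$ up to a logarithm (Theorem 2.1). Under a standard planted-subhypergraph conjecture, no polynomial-time local protocol improves on the exponent $r/(2r-2)$ (Theorem 2.3).

3. **The source of the gap.** The gap needs higher-order interactions, unbounded parameters and privacy together. Removing any one of them closes it (Theorem 4.1 with $r=2$, and Proposition 2.4).

For constant $\varepsilon$ the optimal rates are as follows, up to arbitrarily small powers of $n$.

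| Order | All local protocols | Polynomial-time local protocols |
|---|---|---|
| $2$ | $n^{-1}$ | $n^{-1}$ |
| $3$ | $n^{-2}$ | $n^{-3/2}$ |
| $r$ | $n^{-(r-1)}$ | $n^{-r/2}$ |

### 1.4 Related Work

Existence and accuracy of the MLE were studied for graphs by Chatterjee et al. (2011) and Rinaldo et al. (2013), and for hypergraphs by Nandy and Bhattacharya (2024) and Vojnović and Wang (2026). Private estimators were given by Karwa and Slavković (2016), Chang et al. (2024) and Mandal and Nandy (2026). Their guarantees restrict the size of the parameters. Computational gaps under central privacy, in other models, appear in Georgiev and Hopkins (2022) and Chen et al. (2026).

The closest work concerns arrays that become monotone after an unknown permutation, as $p$ does. For tensors of order $r\ge3$ under constant noise, Pananjady and Samworth (2022) show that the minimax rate over this class is $n^{-1}$ up to logarithms, and that it is attainable efficiently. Monotonicity alone therefore cannot yield our rate $n^{-r/2}$. They also use planted cliques to prove that adaptation is computationally hard. Our lower bound is a short reduction from the same kind of instance, and the main work here is the matching algorithm.

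For matrices, repeated sorting on informative regions was developed by Mao et al. (2020), Liu and Moitra (2020), Pilliat et al. (2023) and Graf et al. (2024). Section 4 builds on that idea.

Section 3 draws on three further sources:

- Removing outliers and then classifying confident examples is the approach to noisy halfspaces of Blum et al. (1998), Dunagan and Vempala (2004) and Diakonikolas et al. (2019).
- Added noise permits adaptive reuse of data (Dwork et al., 2015). We use the posterior viewpoint of Jung et al. (2020), with per-record accounting as in Feldman and Zrnic (2021).
- Our release of nested least-squares fits adapts the binary counter of Dwork et al. (2010) and Chan et al. (2011).

### 1.5 Notation and paper organization

We take $n$ sufficiently large and write $L=\log n$ and $\psi(x)=\log(1+e^x)$. The symbols $C$ and $\lesssim$ involve constants independent of $n$, $\varepsilon$ and $\beta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $\varepsilon$ and $\beta$.

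Let $X$ be the $m\times n$ incidence matrix, with rows $x_e$. For $S\subseteq\mathcal E$, put $V_S=\{(X\theta)|_S:\theta\in\mathbb R^n\}$. The map $\Pi_S$ restricts a vector to $S$ and projects it orthogonally onto $V_S$. The *leverage* of $e\in S$ is $\tau_e(S)=(\Pi_S)_{ee}$, and the leverages sum to at most $n$. Finally,
$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$
This is at most $2|p-q|$, and at most the Bernoulli divergence $\mathrm{KL}(p\|q)$.

Section 2 states the lower bounds. Section 3 constructs a pilot estimator, which Section 4 improves to the optimal rate. The appendices contain all proofs.

## 2. Privacy–Utility Trade-offs

### 2.1 Minimax risk without computational constraints

Unbounded parameters cost at most a logarithm in statistical terms.

**Theorem 2.1.** *Every $\varepsilon$-local protocol has $\mathcal R(\hat p)\gtrsim\varrho$. Randomized response, followed by least squares over an exponentially large finite set, has $\mathcal R(\hat p)\lesssim\varrho\log n$.*

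### 2.2 Lower bounds for polynomial-time protocols

In the planted dense subhypergraph problem, $H\subseteq[n]$ is a uniformly random set of size $\lfloor n^\alpha\rfloor$. Given $H$, one observes independent signs $z_e\in\{\pm1\}$, with mean $n^{-a}$ if $e\subseteq H$ and mean zero otherwise.

**Conjecture 2.2.** *Fix $r\ge3$, $0\le a<(r-1)/2$ and $0<\alpha<\frac12+\frac a{r-1}$. No randomized polynomial-time algorithm recovers $H$ with probability tending to one.*

For $a=0$ this follows from the hypergraph planted clique conjecture. For $a>0$ we need only $\alpha>1/2$, which is covered by the recovery conjecture of Luo and Zhang (2022). Fu and Sohn (2026) study low-degree thresholds for this model.

**Theorem 2.3.** *Let $r\ge3$ and $\varepsilon=cn^{-a}$, with fixed $0<c\le1/4$ and $0\le a<(r-1)/2$. Assume Conjecture 2.2 for these $r$ and $a$, and let $\delta>0$. Then no polynomial-time $\varepsilon$-local protocol satisfies*
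$$\mathcal R(\hat p)\le n^{-\delta}\varrho^{\,r/(2r-2)}$$
*for all large $n$. This remains true if the supremum is restricted to $\|\beta\|_\infty\le2r^2\log n$.*

The hard hypergraphs have isolated vertices, so their MLE does not exist. The next result shows that both privacy and unboundedness are needed.

**Proposition 2.4.** *The following risks are attainable in polynomial time:*

1. *$O(\varrho)$ from randomized response, over $\|\beta\|_\infty\le M$ with $M$ fixed;*
2. *$O(n^{-(r-1)}\log n)$ without privacy, over $\|\beta\|_\infty\le n^{C}$ with $C$ fixed.*

**Remark 2.5.** Theorem 2.1 of Mandal and Nandy states the lower bound $\varrho$ for noisy degrees. The contraction inequality in its proof requires privacy against arbitrary changes of the channel's input, which noisy degrees do not provide.

The stated bound in fact fails as $\varepsilon\to0$. Let $Z$ be their Laplace noise, and apply Lemma A.2 to $F=X(X^\top X)^{-1}(X^\top A+Z)$. For bounded $\beta$ this gives risk $O(n^{-(r-1)}+\varepsilon^{-2}n^{-2(r-1)})$. Definition 1.1 is a local model in which the rate $\varrho$ is correct.

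## 3. A Pilot Estimator via Randomized Response and Peeling

Fix a small constant $\zeta>0$, and set $K=\lceil n^\zeta\rceil$ and $B=3/\varepsilon$. Any fixed power of $L$ is at most $K$ for large $n$.

Let $\tilde A$ be the randomized response release, and put
$$Y_e=\frac{(e^\varepsilon+1)\tilde A_e-1}{e^\varepsilon-1}.$$
The $Y_e$ are independent and have means $p_e$. Each takes two values at distance at most $B$. Everything below is post-processing of $Y$.

### 3.1 Reusing a single release

Each hyperedge is observed once, but our estimator makes many adaptive choices. To control the resulting bias, it accesses $Y$ only through *queries*. A query $w\in\mathbb R^{\mathcal E}$ returns $\langle w,Y\rangle+Bg$, where $g$ is a fresh standard Gaussian.

The *load* $\omega_e$ is the sum of $w_e^2$ over the queries made so far. The *transcript* now means the answers together with the estimator's other random choices.

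**Lemma 3.1.** *Consider an adaptive sequence of polynomially many queries. Let $\mathcal C\subseteq\mathbb R^{\mathcal E}$ be a convex set determined by the transcript, and suppose $Y\in\mathcal C$ w.o.p. Then w.o.p. $\mathcal C$ contains a point $\bar Y$ with*
$$|\bar Y_e-p_e|\le3BL\sqrt{\omega_e+n^{-r}}\qquad\text{for all }e.$$

Least-squares fits on a long decreasing chain of sets create little more load than one fit.

**Lemma 3.2.** *Let $S_1\supseteq S_2\supseteq\cdots$ be at most $m+1$ adaptively chosen sets, each with all leverages at most $\lambda$. Using queries, one can produce vectors $F_t$, each before $S_{t+1}$ is chosen, such that w.o.p.*
$$\|F_t-\Pi_{S_t}Y\|_\infty\le CBL^2\sqrt\lambda\qquad\text{for all }t.$$
*The added load is at most $CL\lambda$ on $S_1$ and zero elsewhere.*

### 3.2 The pilot estimator

The input is a set $S$ and a number $N\ge|S|$. Put
$$\lambda=K^2n/N,\qquad \gamma=KB\sqrt\lambda .$$
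If $\gamma>1/8$, predict $1/2$ on $S$ and stop. Otherwise set $U=S$. For $\nu=\frac18,\frac1{16},\dots$, as long as $\nu\ge\gamma$, run the following *stage* with a new chain from Lemma 3.2.

1. While some $e\in U$ has $\tau_e(U)>\lambda$, remove it from $U$ and *defer* it.
2. Obtain the fit $F$ for the current $U$.
3. Look for a nonzero $u\in V_U$ with
$$\langle2F-\mathbf 1,u\rangle\ge(1-4\nu)\|u\|_1. \tag{3.1}$$
If one exists, draw $e$ with probability $|u_e|/\|u\|_1$ and record the *guess* $\mathbb 1\{u_e>0\}$. Remove $e$ from $U$ and return to step 1.
4. If none exists, predict $\sigma(\hat u)$ on $U$, where $\hat u$ minimizes
$$\sum_{e\in U}\psi(u_e)-\langle F,u\rangle+2\gamma\|u\|_1 \tag{3.2}$$
over $u\in V_U$ with $\|u\|_1\le m/\gamma$, to additive accuracy one. Then replace $U$ by the set of elements guessed in this stage.

After the last stage, predict the elements of $U$ by their latest guesses. This completes a *pass*. Start the next pass on the deferred elements, with $N/2$ in place of $N$.

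Step 3 is a linear program: minimize $\|u\|_1$ subject to $\langle2F-\mathbf 1,u\rangle=1$. Here and below, if a size bound fails or a fitting program is infeasible, we predict $1/2$.

**Proposition 3.3.** *Let $1\le N\le Kn^r$ be deterministic, and let $S$ be determined by earlier queries. Suppose that w.o.p. $|S|\le N$ and $\omega_e\le K^2n/N$ on $S$. Then the pilot estimator $\tilde p$ satisfies*
$$\mathbb E\sum_{e\in S}h^2(\tilde p_e,p_e)\le K^3B\sqrt{nN}.$$

Applied to all of $\mathcal E$, the pilot has risk about $\varrho^{1/2}$. The next section improves this exponent.

## 4. Sorting-Based Estimation at the Optimal Polynomial-Time Rate

Suppose the vertices were sorted by $\beta$ and cut into blocks of size $s$. On all but about $(n/s)^{r-1}$ products of blocks, $p$ would be near zero, near one, or of nearly constant log-odds. We identify the three easy types and refine the rest. As the unresolved region shrinks, degrees within it become less noisy, which allows a finer sort.

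Let $s_0$ be the largest power of $2K$ not exceeding $n/r$. Put $c_0=1/(100r)$ and
$$
\kappa=K^{3r+1}B,\quad s_j=\frac{s_0}{(2K)^j},\quad \eta_j=\kappa s_j^{-(r-1)/2},\quad t_j=\frac{12\eta_j}{c_0},\quad N_j=Kn^{r-1}s_j .
$$
Let $T$ be the number of $j\ge1$ with $\eta_j\le1$. Then $T\le1/\zeta$.

A *run* starts with $r$ disjoint uniformly random vertex sets of size $s_0$, the *blocks* of level zero. A *cube* is a product of $r$ blocks of one level, one inside each initial set. Its elements are hyperedges. The family $\mathcal A_0$ of *active* cubes consists of the single cube of level zero.

For $j=1,\dots,T$, write $s=s_j$, $\eta=\eta_j$ and $D=n^{r-2}s_{j-1}$, and perform three steps.

1. **Sort.** For each vertex $x$ in a block, query $D^{-1/2}$ times the indicator of the active hyperedges containing $x$. Order each block $I$ by increasing answer, and cut it into consecutive *pieces* $\hat I^1,\dots,\hat I^K$ of size $2s$. An active cube $Q=\prod_bI_b$ now has *children* $Q[i]=\prod_b\hat I_b^{i_b}$, for $i\in[K]^r$.

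2. **Probe.** Independently split each piece at random into $s$ *probes* and $s$ *kept* vertices. The kept halves are the blocks of level $j$. Given a child and a vertex $x$ in one of its pieces, the *probe slice* at $x$ consists of the hyperedges formed by $x$ and one probe from each other piece. Query $s^{-(r-1)/2}$ times its indicator. Multiply the answer by $s^{-(r-1)/2}$ and truncate to $[0,1]$. Call the result a *reading* of that child.

3. **Classify.** Let $t$ be the first reading of $Q[i]$, and put $t'=\min(t,1-t)$. Apply the first rule that fits.
   - The child is *flat* if $t'\ge10\eta/c_0$ and all its readings are within $c_0t'$ of $t$. Its *label* is the integer nearest to $\sigma^{-1}(t)$.
   - It is *low* if $Q[i+3\mathbf 1]$ exists and all readings of both children are at most $11\eta/c_0$.
   - It is *high* if $Q[i-3\mathbf 1]$ exists and all readings of both children are at least $1-11\eta/c_0$.
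   - Otherwise its *kept cube*, the product of its kept halves, joins $\mathcal A_j$.

No hyperedge in a kept cube has been in a probe slice. Its load therefore comes only from sorting.

After level $T$, the run predicts as follows.

- **Flat children.** For each level and label $\ell$, let $S$ be the union of the corresponding kept cubes. Query each coordinate of $\Pi_SY$ and project the answers onto $V_S$, obtaining $F$. Predict $\sigma(\hat u)$, where $\hat u$ minimizes $\sum_S\psi(u_e)-\langle F,u\rangle$ over $u\in V_S$ with all $|u_e-\ell|\le2r+2$.
- **Low and high children.** For each level $j$, run the pilot on the union of their kept cubes, with $N=N_{j-1}$. Predict $\min(\tilde p_e,t_j)$ in low cubes and $\max(\tilde p_e,1-t_j)$ in high cubes.
- **Remaining cubes.** Run the pilot on the union of $\mathcal A_T$, with $N=N_T$.

The estimator performs $K^{2r+1}$ runs on the same $Y$, with independent internal randomness. Each hyperedge takes its first prediction, or $1/2$ if it receives none.

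**Theorem 4.1.** *Fix $r\ge2$ and $\delta>0$. For sufficiently small $\zeta=\zeta(r,\delta)$, this is a non-interactive, polynomial-time, $\varepsilon$-local protocol, and for all large $n$,*
$$
\sup_{\beta\in\mathbb R^n}\mathbb E\Big[\frac1m\|\hat p-p\|_2^2\Big]\le n^{\delta}\Big(\frac1{\varepsilon^2n^{r-1}}\Big)^{r/(2r-2)} .
$$

## 5. Discussion and future directions

Theorems 2.1, 2.3 and 4.1 give the statistical exponent and, conditionally, the computational exponent of the unrestricted $\beta$-model under local privacy. They differ exactly when $r\ge3$.

Mandal and Nandy state their conjecture informally, in a setting built on degree sequences. Our lower bound concerns protocols that randomize each hyperedge separately. It does not cover a curator, or vertices that aggregate their hyperedges before adding noise. Their degree counts would reveal the planted clique.

The estimator returns probabilities that need not come from a single vector $\hat\beta$. Whether the same rate can be attained by such a vector remains open here, as does replacing $n^\delta$ by a power of $\log n$.

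## Appendix A. Proofs of results in Section 2

### A.1 Auxiliary results

Counting the hyperedges through one and two vertices gives
$$X^\top X=\tbinom{n-2}{r-1}I+\tbinom{n-2}{r-2}\mathbf 1\mathbf 1^\top. \tag{A.1}$$
All its eigenvalues are of order $n^{r-1}$.

The first lemma is a version of the fact that randomized response dominates every private channel on a bit (Kairouz et al., 2015).

**Lemma A.1.** *Let $e^\varepsilon-1\le\theta\le1$. Suppose that, given $A$, the signs $z_e$ are independent with means $\theta A_e$. Any $\varepsilon$-local protocol on $A$ can be simulated from $z$ alone, with polynomial overhead.*

*Proof.* Put $W_e^z=W_{e,0}+(z_e/\theta)(W_{e,1}-W_{e,0})$. This quantity starts at one and is nonnegative by privacy. Summing its new value over the possible next replies gives its old value. We can therefore answer a round addressed to $e$ with probabilities $W_e^z(\text{new})/W_e^z(\text{old})$.

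Given the analyst's randomness, a transcript then has probability $\prod_eW_e^z$. Its expectation over $z$ is $\prod_eW_{e,A_e}$, as required. ∎

**Lemma A.2.** *Suppose $|u_e^*-\ell|\le R$ on $S$. Let $\hat u$ minimize $\sum_S\psi(u_e)-\langle F,u\rangle$ over $u\in V_S$ with all $|u_e-\ell|\le R$. Then*
$$\|\sigma(\hat u)-p|_S\|_2\le e^{2R}\|F-\Pi_Sp\|_2 .$$

*Proof.* Put $v=\hat u-u^*|_S\in V_S$. First-order optimality gives $\langle\sigma(\hat u)-p|_S,v\rangle\le\langle F-\Pi_Sp,v\rangle$. Since $|(\log\sigma')'|\le1$, the derivative $\sigma'$ lies between $e^{-R}\sigma'(\ell)$ and $e^R\sigma'(\ell)$ on the relevant interval. The lower bound gives $\|v\|_2\le e^R\|F-\Pi_Sp\|_2/\sigma'(\ell)$. The upper bound then gives the claim. ∎

### A.2 Proof of Theorem 2.1

**Lower bound.** By Lemma A.1 with $\theta=2\varepsilon$, we may assume that the data are independent signs with means $2\varepsilon p_e\le1/2$. Take $\beta\in\{\pm c\sqrt\varrho\}^n$ for a small constant $c$. The laws at two neighbouring points have divergence at most $Cc^2\varrho\,\varepsilon^2n^{r-1}=Cc^2$. Assouad's lemma (Tsybakov, 2009) gives worst-case risk $\mathbb E\|\hat\beta-\beta\|_2^2\gtrsim n\varrho$.

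Given $\hat p$, choose $\hat\beta$ in this hypercube with $p(\hat\beta)$ nearest to $\hat p$. By (A.1),
$$4\|\hat p-p\|_2^2\ge\|p(\hat\beta)-p\|_2^2\gtrsim n^{r-1}\|\hat\beta-\beta\|_2^2 .$$
Hence $\mathcal R(\hat p)\gtrsim\varrho$.

**Upper bound.** The vector $(\lfloor mp_e\rfloor/m)_e$ is determined by at most $m^2$ affine inequalities in $\beta$. It therefore ranges over a set $\mathcal F$ with $\log|\mathcal F|\lesssim nL$. The variables $Y_e-p_e$ are independent and sub-Gaussian at scale $B$. The oracle inequality for least squares over a finite class gives
$$\mathbb E\|\hat p-p\|_2^2\lesssim\min_{f\in\mathcal F}\|f-p\|_2^2+B^2\log|\mathcal F|\lesssim nL/\varepsilon^2.$$
Dividing by $m$ completes the proof. ∎

### A.3 Proof of Theorem 2.3

Suppose such a protocol exists, and put $\alpha_*=\frac12+\frac a{r-1}$. Its unnormalized risk is $O(n^{r\alpha_*-\delta})$. Choose $\alpha<\alpha_*$ so close to $\alpha_*$ that
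$$r\alpha>r\alpha_*-\delta\qquad\text{and}\qquad(r-1)\alpha>2a,$$
and so that $\alpha>1/2$ if $a>0$. This is possible because $a<(r-1)/2$. Put $k=\lfloor n^\alpha\rfloor$ and $\theta=n^{-a}$. We recover $H$ from a planted instance $z$.

**Splitting the instance.** Replace each $z_e$ by a pair of signs $(z',z'')$, drawn with probability
$$\frac14\Big(1+\frac{z_e}\theta\Big[\big(1+\tfrac\theta3z'\big)\big(1+\tfrac\theta3z''\big)-1\Big]\Big).$$
These numbers are nonnegative and sum to one. Given $H$, the result is two independent instances with bias $\theta/3\ge e^\varepsilon-1$. By Lemma A.1, the first instance lets us run the protocol on the clique $A_e=\mathbb 1\{e\subseteq H\}$.

**Approximate recovery.** Set $\beta_i=2\log m$ on $H$ and $\beta_i=-2r\log m$ elsewhere. Then $|p_e-\mathbb 1\{e\subseteq H\}|\le m^{-2}$, so this model generates the clique with probability at least $1-1/m$. The protocol's expected total squared error on the clique is therefore $o(k^r)$.

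With probability tending to one, rounding $\hat p$ to zeros and ones misclassifies $o(k^r)$ hyperedges. Let $H'$ consist of the vertices whose degree in the rounded hypergraph is at least $\frac12\binom{k-1}{r-1}$. Then $|H'\triangle H|=o(k)$.

**Exact recovery.** For each vertex $x$, sum the second instance over the hyperedges $\{x\}\cup f$ with $f\subseteq H'\setminus\{x\}$. The mean is zero for $x\notin H$, and it is $(1-o(1))\frac\theta3\binom k{r-1}$ for $x\in H$. Since $\theta^2k^{r-1}$ grows as a power of $n$, Hoeffding's inequality shows that thresholding at $\frac\theta6\binom k{r-1}$ recovers $H$ with probability tending to one. This contradicts Conjecture 2.2. ∎

### A.4 Proof of Proposition 2.4

For part 1, apply Lemma A.2 with $S=\mathcal E$, $\ell=0$, $R=rM$ and $F=\Pi_SY$. We have $\mathbb E\|F-\Pi_Sp\|_2^2\le B^2n$.

For part 2, maximize the concave log-likelihood over the box to additive accuracy one. Round the result to a grid of mesh $1/(rm)$, which loses at most one more unit. The grid has $e^{O(nL)}$ points.

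Fix a grid point with probability vector $p'$. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least $e^{-2}$ times that of the truth with probability at most $\exp(1-\|p'-p\|_2^2/2)$. A union bound and integration give $\mathbb E\|\hat p-p\|_2^2\lesssim nL$. ∎

## Appendix B. Proofs of results in Section 3

### B.1 Proof of Lemma 3.1

Let $\mathcal T$ be the transcript, with queries $w_t$ and noises $g_t$. Replacing $Y_e$ by its other value changes the log-density of $\mathcal T$ by a quantity $\ell_e$ with
$$|\ell_e|\le\Big|\sum_tw_{t,e}g_t\Big|+\omega_e/2 .$$
The coefficients $w_{t,e}$ are predictable. The Gaussian exponential martingale therefore gives, for fixed $v>0$,
$$\mathbb P\Big[\Big|\sum_tw_{t,e}g_t\Big|>L\sqrt v,\ \omega_e\le v\Big]\le2e^{-L^2/2}.$$
Take a union bound over $e$ and over $v=2^in^{-r}\le2$, $i\ge0$. We obtain a w.o.p. event $\mathcal G$ on which $Y\in\mathcal C$ and
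$$\min(1,|\ell_e|)\le2L\sqrt{\omega_e+n^{-r}}\qquad\text{for all }e.$$
When $\omega_e>1$ this last bound is trivial.

Because the $Y_e$ are independent, the log-odds of $Y_e$ given $(\mathcal T,Y_{-e})$ differ from its prior log-odds by $\pm\ell_e$. Consequently
$$|\mathbb E[Y_e\mid\mathcal T]-p_e|\le B\,\mathbb E[\min(1,|\ell_e|)\mid\mathcal T].$$

By Markov's inequality, w.o.p. $\mathbb P[\mathcal G^c\mid\mathcal T]\le n^{-r}$. For such a transcript, take $\bar Y=\mathbb E[Y\mid\mathcal T,\mathcal G]$. It lies in $\mathcal C$ by convexity, and each coordinate is within $Bn^{-r}$ of $\mathbb E[Y_e\mid\mathcal T]$. Since $\omega_e$ is determined by $\mathcal T$,
$$|\bar Y_e-p_e|\le2BL\sqrt{\omega_e+n^{-r}}+2Bn^{-r},$$
which implies the claim. ∎

### B.2 Proof of Lemma 3.2

Put $G_t=\Pi_{S_t}Y$ and $G_0=F_0=0$. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The vector $G_t-G_{t^-}|_{S_t}$ is linear in $Y$ and lies in $V_{S_t}$. Query each of its coordinates, project the answers onto $V_{S_t}$, and add $F_{t^-}|_{S_t}$. This defines $F_t$.

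Each coordinate of $F_t-G_t$ is a sum of $O(L)$ terms. Each term is conditionally a centered Gaussian with variance at most $B^2\lambda$. A union bound proves the accuracy claim.

For the load, fix $e$ and let $\mathbf e$ be its coordinate vector. Write $\tau_t=\tau_e(S_t)$ and $\tau_0=0$. Let $v=(\Pi_{S_{t^-}}\mathbf e)|_{S_t}$, with $v=0$ if $t^-=0$. There are three cases.

- If $e\in S_t$, then $v\in V_{S_t}$, $v_e=\tau_{t^-}$ and $\|v\|_2^2\le\tau_{t^-}$. Step $t$ adds the load
$$\|\Pi_{S_t}\mathbf e-v\|_2^2=\tau_t-2v_e+\|v\|_2^2\le\tau_t-\tau_{t^-}.$$
- If $t^-\ge1$ and $e\in S_{t^-}\setminus S_t$, it adds $\|v\|_2^2\le\lambda$.
- Otherwise it adds nothing.

For indices $t$ with the same lowest nonzero digit, the intervals $(t^-,t]$ are disjoint. Leverage does not decrease when other rows are deleted, so the first case contributes at most $\lambda$ over these indices. The second case occurs at most once among them. Summing over the $O(L)$ digit positions proves the claim. ∎

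### B.3 The number of deferred hyperedges

**Lemma B.1.** *Let $\lambda<1$. In any sequence of single deletions from a subset of $\mathcal E$, at most $CnL/\lambda$ elements have leverage above $\lambda$ when deleted.*

*Proof.* Express the rows $x_e$, $e\in S$, in a basis of the lattice they generate. Let $y_e$ be the resulting integer coordinate vectors, and put
$$\Psi(S)=\det\sum_{e\in S}y_ey_e^\top,\qquad\Psi(\varnothing)=1.$$
This is a positive integer that does not depend on the basis. Multiplying it by the Gram determinant of the basis, also a positive integer, gives the product of the nonzero eigenvalues of $\sum_Sx_ex_e^\top$. Thus $1\le\Psi(S)\le(rm)^n$.

If $\tau_e(S)<1$, deleting $e$ multiplies the determinant by $1-\tau_e(S)$. Passing to the possibly smaller lattice then divides it by the square of an index.

If $\tau_e(S)=1$, then $x_e$ is independent of the other rows and can be taken as a basis vector. In this case $\Psi$ is unchanged and the rank falls, which happens at most $n$ times.

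The number in question is therefore at most $n+n\log(rm)/\lambda$. ∎

### B.4 Proof of Proposition 3.3

Consider one pass, with its values of $N$, $\lambda$ and $\gamma$. If $\gamma>1/8$, its loss is at most $2N\le16\gamma N$. Suppose instead that $\gamma\le1/8$, so that $\lambda<1$.

There are $O(L)$ stages. By Lemma B.1 they defer at most $CnL^2/\lambda\le N/2$ elements, so the size bound holds in the next pass. The value of $\lambda$ doubles between passes. Hence, by Lemma 3.2, the elements of the current pass have total load at most $CL^2\lambda$.

**Accuracy of the fits.** Apply Lemma 3.1 at the end of the pass. Let $\mathcal C$ be the set of $y$ satisfying $\|F-\Pi_Uy\|_\infty\le CBL^2\sqrt\lambda$ for every pair $(U,F)$ in the pass. For $u\in V_U$, with all vectors restricted to $U$,
$$\langle F-p,u\rangle=\langle F-\Pi_U\bar Y,u\rangle+\langle\bar Y-p,u\rangle.$$
Since $\lambda\ge n^{-r}$, w.o.p. every fit in the pass satisfies
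$$|\langle F-p,u\rangle|\le\gamma\|u\|_1\qquad\text{for all }u\in V_U. \tag{B.1}$$
Failure events contribute $o(1)$ to the expected loss.

**The guesses.** Define
$$\operatorname{err}(u)=\sum_{e\in U}|u_e|\,\big|\mathbb 1\{u_e>0\}-p_e\big|=\tfrac12\big(\|u\|_1-\langle2p-\mathbf 1,u\rangle\big).$$
By (3.1), (B.1) and $\nu\ge\gamma$, the vector chosen in step 3 has $\operatorname{err}(u)\le3\nu\|u\|_1$. Whether the current fit satisfies (B.1) is determined before $e$ is drawn. When it does, the guess has conditional expected error at most $3\nu$. For the guesses of one stage, therefore,
$$\mathbb E\sum_e|\text{guess}_e-p_e|\le3\nu N+1. \tag{B.2}$$

Put $q_e=\min(p_e,1-p_e)$. The set entering the stage with tolerance $\nu$ satisfies
$$\mathbb E\sum_eq_e\le6\nu N+1. \tag{B.3}$$
For the first stage this follows from $q_e\le1/2$, and for later stages from (B.2).

**The logistic fits.** In step 4, no nonzero vector satisfies (3.1). Applying this to $u^*|_U$ and using (B.1) gives
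$$\nu\|u^*|_U\|_1\le\operatorname{err}(u^*|_U)=\sum_Uq_e|u_e^*|\le2\log m\sum_Uq_e+1.$$
The last step uses $q_e|u^*_e|\le e^{-|u_e^*|/2}\le1/m$ when $|u_e^*|>2\log m$. By (B.3) and $\nu N\ge1$, the expectation of $\|u^*|_U\|_1$ on the event (B.1) is at most $CLN$.

Let $G(u)=\sum_U\psi(u_e)-\langle p,u\rangle\ge0$. By (B.1), the objective (3.2) lies between $G(u)+\gamma\|u\|_1$ and $G(u)+3\gamma\|u\|_1$. Its value at zero is at most $m$, so the constraint $\|u\|_1\le m/\gamma$ does not change its minimum. It follows that
$$\sum_U\mathrm{KL}(p_e\|\sigma(\hat u_e))=G(\hat u)-G(u^*|_U)\le3\gamma\|u^*|_U\|_1+1 .$$

**Total loss.** The logistic fits of a pass cost at most $CL^2\gamma N$. The last stage has $\nu<2\gamma$, so by (B.2) the final guesses cost at most $C\gamma N$. Finally, $\gamma N=K^2B\sqrt{nN}$ decreases geometrically across passes. Summing proves the proposition. ∎

## Appendix C. Proofs of results in Section 4

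We first analyze one run, counting only its own queries. Order the vertices by $\beta$, breaking ties arbitrarily. The words *higher* and *lower* refer to this true order, in which $p$ is nondecreasing in each coordinate.

Fix a level $j$, with $s$, $\eta$ and $D$ as in Section 4. Cut each block $I$ of level $j-1$, in the true order, into consecutive sets $I^1,\dots,I^K$ of size $2s$. Write $Q^*[i]=\prod_bI_b^{i_b}$.

### C.1 Accuracy of sorting and probing

Immediately after sorting, every active hyperedge has load at most $rT/D$. Let $d_Q(x)$ be the sum of $p_e$ over the hyperedges of $Q$ containing $x$, and put $d(x)=\sum_{Q\in\mathcal A_{j-1}}d_Q(x)$.

All vertices of a block $I$ lie in the same number $D_I$ of active hyperedges. Apply Lemma 3.1 to the set of $y$ that reproduce each sorting answer to within $BL$. It shows that w.o.p., for every $x\in I$, the answer multiplied by $\sqrt D$ estimates $d(x)$ to within
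$$\Delta_I=CBL\big(D_I/\sqrt D+\sqrt D\big). \tag{C.1}$$

After probing, the hyperedges in the new probe slices have load at most $rT/D+r/s^{r-1}\le C/s^{r-1}$. By the same argument, w.o.p.
$$\text{every reading is within }\eta\text{ of the mean of }p\text{ on its probe slice.} \tag{C.2}$$
Sections C.2–C.4 assume these events at all levels.

### C.2 Comparing the estimated and true orders

**Lemma C.1.** *There are numbers $v_Q\ge0$, for $Q\in\mathcal A_{j-1}$, with $\sum_Qv_Q\le4K\sum_I\Delta_I$ and the following property. Let $\Gamma\subseteq Q[i]$ be a product of one singleton and $r-1$ sets of size $s$. Let $\phi$ be nondecreasing and $1$-Lipschitz. Then*
$$
\phi\Big(\min_{Q^*[i-\mathbf 1]}p\Big)-\frac{v_Q}{s^{r-1}}\ \le\ \frac1{|\Gamma|}\sum_{e\in\Gamma}\phi(p_e)\ \le\ \phi\Big(\max_{Q^*[i+\mathbf 1]}p\Big)+\frac{v_Q}{s^{r-1}},
$$
*where each inequality is asserted when its shifted index lies in $[K]^r$.*

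*Proof.* Fix a block $I$ and an index $l\in[K]$. Let $x$ be the highest vertex of $\hat I^l$, and let $z$ be the highest vertex of $I^l$.

Order statistics are $1$-Lipschitz in the supremum norm. So the vertices of equal estimated and true rank have $d$-values within $2\Delta_I$ of each other. In particular, $d(x)-d(z)\le2\Delta_I$.

The differences $d_Q(x)-d_Q(z)$ have a common sign as $Q$ varies. Their positive parts $v_Q^+(I,l)$ therefore sum to at most $2\Delta_I$. Define $v_Q^-(I,l)$ symmetrically, using the lowest vertices. Let $v_Q$ be the sum of all these quantities over the factors $I$ of $Q$ and over $l\in[K]$. The bound on $\sum_Qv_Q$ follows.

For the upper inequality, replace the factors of $\Gamma$ one at a time by the sets $I_b^{i_b+1}$, starting with the singleton. Consider one replacement, and take $x,z$ as above for $(I_b,i_b)$. Every old vertex is at most $x$, and every new vertex is above $z$. Each other factor has at least $s$ elements. Since $\phi$ is nondecreasing and $1$-Lipschitz, the average of $\phi(p)$ falls by at most $v_Q^+(I_b,i_b)/s^{r-1}$.

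After $r$ replacements the product is $Q^*[i+\mathbf 1]$, which proves the upper inequality. The lower inequality is symmetric. ∎

### C.3 Few cubes remain active

**Lemma C.2.** *At each level, $|\mathcal A_j|\le L^{2j}K^{(r-1)j}$, and the active cubes contain at most $N_j$ hyperedges. For $j\ge1$,*
$$\sum_{Q\in\mathcal A_{j-1}}v_Q\le K^3Bn^{r/2}s^{-1/2}. \tag{C.3}$$

*Proof.* The bound on hyperedges follows from the bound on cubes, because $K^js_j\le n$ and $L^{2T}\le K$. We use induction on $j$, the case $j=0$ being immediate.

Level $j-1$ has at most $n/s_{j-1}$ blocks, and
$$\sum_ID_I\le rN_{j-1}/s_{j-1}=rKnD/s_{j-1}.$$
Substituting in (C.1) and Lemma C.1 gives (C.3).

**Badly sorted cubes.** Call $Q$ *bad* if $v_Q>\eta s^{r-1}$. We have $n/s\le r(2K)^{j+1}\le K^{j+2}$ and $r/2\le r-1$. By (C.3), the number of bad cubes is at most
$$\frac{K^3B}{\kappa}\Big(\frac ns\Big)^{r/2}\le K^{2-3r+(j+2)(r-1)}=K^{(r-1)j-r}.$$
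Together they have at most $K^{(r-1)j}$ children.

**The other cubes.** Suppose $Q$ is not bad. For $i\in\{5,\dots,K-4\}^r$, put
$$p^-=\min_{Q^*[i-4\mathbf 1]}p,\qquad p^+=\max_{Q^*[i+4\mathbf 1]}p,\qquad\Phi(x)=\log\frac{x+\eta}{1-x+\eta}.$$
Call such an index *calm* if $\Phi(p^+)-\Phi(p^-)\le c_0/10$.

The grid $[K]^r$ is a union of at most $rK^{r-1}$ diagonals in direction $\mathbf 1$. Each diagonal has at most eight indices outside $\{5,\dots,K-4\}^r$. Indices at least nine steps apart on a diagonal have intervals $[p^-,p^+]$ with disjoint interiors. The range of $\Phi$ on $[0,1]$ has length $O(L)$. Hence all but $CLK^{r-1}$ indices are calm.

We claim that a calm child does not remain active. Calmness gives
$$p^+-p^-\le\tfrac{c_0}5\big(\min(p^-,1-p^+)+\eta\big).$$
By Lemma C.1 and (C.2), all readings of $Q[i]$ and $Q[i\pm3\mathbf 1]$ lie in $[p^--2\eta,\,p^++2\eta]$. One of these readings is $t$, so $\min(p^-,1-p^+)\le t'+2\eta$. All of them are therefore within $c_0t'/5+5\eta$ of $t$.

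If $t'\ge10\eta/c_0$, this distance is at most $c_0t'$, and the child is flat. Otherwise the distance is at most $7\eta\le\eta/c_0$, and the child is low or high. This proves the claim.

We conclude that
$$|\mathcal A_j|\le CLK^{r-1}|\mathcal A_{j-1}|+K^{(r-1)j},$$
which closes the induction. ∎

### C.4 Correctness of the classification

The next two lemmas apply whether or not the parent cube is bad.

**Lemma C.3.** *Every hyperedge of a flat child with label $\ell$ satisfies $|u_e^*-\ell|\le2r+2$.*

*Proof.* By symmetry, assume $t\le1/2$. By (C.2), every probe slice has mean within $2c_0t$ of $t$.

Draw $e,e'$ independently and uniformly from the product of the probe halves. Transform $e$ into $e'$ one coordinate at a time. By monotonicity, the expected absolute change of $p$ at each step is at most the difference between the highest and lowest slice means of that piece. This difference is at most $4c_0t$. Hence
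$$\mathbb E|p_e-t|\le\mathbb E|p_e-p_{e'}|+|\mathbb Ep_{e'}-t|\le(4r+2)c_0t\le t/20.$$
At least nine tenths of these hyperedges therefore have $p_e\in[t/2,3t/2]$. For them, $\sigma'(u_e^*)\ge t/8$.

Suppose $\beta$ has range at least two on one piece. At least nine tenths of the choices of probes in the other pieces extend to a hyperedge as above. Moving its remaining vertex to the highest or to the lowest vertex of the piece changes $u^*_e$ by at least one. This changes $p_e$ by at least $(1-e^{-1})\sigma'(u_e^*)\ge t/16$. The highest and lowest slice means then differ by at least $9t/160>4c_0t$, a contradiction.

So $\beta$ has range below two on every piece, and $u^*$ has range below $2r$ on the child. Some hyperedge has $p_e\in[t/2,3t/2]$, and its log-odds are within $\log3$ of $\sigma^{-1}(t)$. The claim follows. ∎

Put
$$k=\kappa^{1/(r-1)}\sqrt s,\qquad\text{so that}\qquad k^{r-1}=\eta s^{r-1}\quad\text{and}\quad k\ge K.$$
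The next lemma gives the improvement over the pilot rate. In a low cube, large probabilities can occur only near the highest $k$ of the $s$ vertices of a block.

**Lemma C.4.** *W.o.p., the kept cube $J$ of every low child of every $Q\in\mathcal A_{j-1}$ satisfies*
$$\sum_{e\in J}(p_e-t_j)_+^2\le CLk\,v_Q.$$
*The same holds for high children, with $1-p_e$ in place of $p_e$.*

*Proof.* Let $Q[i]$ be low, and put $f_e=(p_e-t_j)_+$. By (C.2), all probe slices of $Q[i]$ and $Q[i+3\mathbf 1]$ have mean at most $t_j$. The lower inequality of Lemma C.1, applied to $Q[i+3\mathbf 1]$, gives
$$\max_{Q^*[i+\mathbf 1]}p\le\min_{Q^*[i+2\mathbf 1]}p\le t_j+v_Q/s^{r-1}.$$
The upper inequality, with $\phi(x)=(x-t_j)_+$, now gives
$$\sum_{e\in J,\ e\ni x}f_e\le2v_Q\qquad\text{for every vertex }x\text{ of }J. \tag{C.4}$$

We next bound individual probabilities. By Hoeffding's inequality for sampling without replacement, w.o.p. the highest $3l$ vertices of every piece include at least $l$ probes, for all integers $k\le l\le s/3$.

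Rank the kept vertices of each piece from the top. Suppose all vertices of $e\in J$ have rank at least $3l$, with $l\ge k$. Each then lies below the highest $l$ probes of its piece. So the probe slice at the highest probe of the first piece contains $l^{r-1}$ hyperedges of probability at least $p_e$. It follows that
$$p_e\le t_js^{r-1}/l^{r-1}=(12/c_0)(k/l)^{r-1}.$$

Consequently, a hyperedge whose smallest rank is $l'$ has $f_e\le Ck/l'$. For $l'\ge3k+3$ take $l=\lfloor l'/3\rfloor$, and for smaller $l'$ use $f_e\le1$.

Assign each hyperedge to one of its vertices of smallest rank. By (C.4),
$$\sum_{e\in J}f_e^2\le r\sum_{l'=1}^s\frac{Ck}{l'}\cdot2v_Q\le CLk\,v_Q.$$
The high case is symmetric. ∎

### C.5 Proof of Theorem 4.1

Write $x\lessapprox y$ if $x\le K^{C_r}y$ for large $n$, where the exponent $C_r$ depends only on $r$. Put
$$\Lambda=B^{r/(r-1)}n^{r/2}\asymp m\,\varrho^{r/(2r-2)}.$$
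We show that the predictions of one run have expected total squared error $\lessapprox\Lambda$.

The sets on which the different fits operate are disjoint, and each fit adds load only on its own set. Before its fit, a kept hyperedge classified at level $j$ has load at most $rT/D\le K^2n/N_{j-1}$. By Lemma C.2, w.o.p. there are at most $N_{j-1}=KnD$ such hyperedges.

**Flat children.** Fix a level and a label, with corresponding set $S$. The queries add load $\tau_e(S)$ at $e$, and w.o.p. $\|F-\Pi_SY\|_2\le BL\sqrt n$. Lemma 3.1 gives, w.o.p.,
$$\|F-\Pi_Sp\|_2^2\le CB^2L^2\Big(n+\sum_{e\in S}\big(rT/D+\tau_e(S)+n^{-r}\big)\Big)\lessapprox B^2n.$$
There are $O(L)$ labels at each level. By Lemmas C.3 and A.2, flat children cost $\lessapprox B^2n$ in total. Since $\varrho\le1$, we have $B^2n\asymp m\varrho\lesssim\Lambda$.

**Low and high children.** In a low cube,
$$\big(\min(\tilde p_e,t_j)-p_e\big)^2\le8t_jh^2(\tilde p_e,p_e)+2(p_e-t_j)_+^2,$$
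and high cubes satisfy the symmetric bound. Because $\eta\le1$, we have $t_j\lesssim\eta^{1/(r-1)}=k/s$. By Proposition 3.3, the first terms at level $j$ have expected sum at most
$$8t_jK^3B\sqrt{nN_{j-1}}\lessapprox\frac ks\,Bn^{r/2}\sqrt s=B\kappa^{1/(r-1)}n^{r/2}\lessapprox\Lambda.$$
Each cube has $K^r$ children. By Lemma C.4 and (C.3), the second terms sum w.o.p. to at most
$$CLK^rk\sum_Qv_Q\lessapprox kBn^{r/2}s^{-1/2}\lessapprox\Lambda.$$

**Remaining cubes.** Since $\eta_{T+1}>1$, we have $s_T\le2K\kappa^{2/(r-1)}$. The hyperedges in $\mathcal A_T$ have load at most $rT/(n^{r-2}s_T)\le K^2n/N_T$. Proposition 3.3 and the inequality $(p-q)^2\le4h^2(p,q)$ bound their expected loss by
$$4K^3B\sqrt{nN_T}\lessapprox Bn^{r/2}\sqrt{s_T}\lessapprox\Lambda.$$

There are at most $1/\zeta$ levels, and failure events contribute $o(1)$. This proves the bound for one run.

**Combining the runs.** A hyperedge is predicted whenever it lies in the initial cube and none of its vertices becomes a probe. Given $Y$, this has probability at least $(s_0/n)^r2^{-rT}\ge K^{-2r}$ in each run. All $K^{2r+1}$ runs miss it with probability at most $e^{-K}$.

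The loss on predicted hyperedges is at most the sum of the losses of the runs. Hence
$$\mathbb E\|\hat p-p\|_2^2\le K^{C_r}m\,\varrho^{r/(2r-2)}$$
uniformly in $\beta$. Choosing $\zeta<\delta/C_r$ gives the stated risk.

**Privacy and running time.** The only access to $A$ is one round of randomized response, so the protocol is $\varepsilon$-local. The estimator uses polynomially many rational projections, linear programs and convex programs on polynomially bounded domains. Query answers and convex solutions are needed only to inverse-polynomial accuracy, which the bounds above absorb. The running time is therefore polynomial in $n$, uniformly in $\beta$. ∎
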